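\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\ind{\mathbb{I}}
\def\I{{\bf I}}
\def\J{{\bf J}}
\def\B{{\bf B}}
\def\Th{{\bf P}}
\def\cW{\mathcal{W}}
\def\cD{\mathcal{D}}
\def\Osc{\mathrm{Osc}}
\def\pf{\noindent\textbf{Proof.} }
\def\qed{\hfill$\Box$\vspace{2mm}}

\title{\small\bf HEAVY TRAFFIC LIMITS FOR EDF RESOURCE SHARING NETWORKS\\
WITH LOCAL TRAFFIC AND NO HIDDEN BOTTLENECKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a heavy traffic limit theorem for initially empty resource sharing networks under the preemptive Earliest Deadline First protocol, with any number of bottlenecks. We assume that initial lead times are constant on each route on the diffusion scale, that a least urgent route at each bottleneck is local, and that there are no hidden bottlenecks. The last condition holds in linear networks at all loads, and in every topology if the through traffic is moderate. In the limit, the frontiers solve a greedy maximization problem of the type studied by Kruk. The workload is a reflecting Brownian motion in a domain which need not be convex, and we prove its uniqueness in law for nonsingular covariance. For Poisson input with negative drift, we also prove stability and convergence of the stationary distributions.
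\end{abstract}

\section{Introduction}

The heavy traffic theory of the Earliest Deadline First (EDF) discipline goes back to Doytchinov, Lehoczky and Shreve \cite{DLS}. They showed that in a single server queue, the lead time profile can be read off from the workload through one number, the frontier. Kruk et al.\ \cite{KLSY} extended this description to acyclic networks in which a customer needs one server at a time. In a resource sharing network, a flow needs all the resources on its route at once, so a resource may be forced to idle while it has work to do. Diffusion limits for such networks are known under proportional fairness \cite{KKLW,VZZ}, but the theory of EDF has, to our knowledge, stayed at the fluid level. Kruk proved stability of linear EDF networks \cite{K18}, introduced locally edge minimal fluid models \cite{K17}, expressed their frontiers through a greedy maximization problem \cite{K19}, and deduced uniqueness and stability of these models \cite{K21}. The models are defined by an optimality property, rather than as limits of stochastic networks; see also \cite{Kop}.

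Here we show that greedy maximization governs the stochastic EDF network itself in heavy traffic, and we identify the diffusion limit. The number of bottlenecks is arbitrary, and general interarrival and file size distributions are allowed. We assume that the initial lead times are asymptotically constant on each route, that each bottleneck has a local route which is least urgent there, and that the network has no hidden bottlenecks (Definition \ref{d.hidden}). In the limit, the lateness on a backlogged route is the \emph{maximum} of the latenesses of the local traffic along it. Under proportional fairness, the corresponding formula is a sum over the resources on the route \cite{KKLW}. For Poisson input, we also show that the limit describes the steady state.

The maximum makes the state space of the workload a union of polyhedra which may be nonconvex. The uniqueness theorems for reflecting Brownian motion in orthants and convex polyhedra \cite{TW,DaiW} therefore do not apply, and we prove one that does. We use the Krein--Rutman method of \cite{BP,KW,TW}; see \cite{CK} for related work on curved cones arising in bandwidth sharing. Our overall plan, state space collapse followed by an oscillation inequality, is that of Bramson \cite{Br} and Williams \cite{Wi}. We obtain both ingredients by inductions which follow the steps of the greedy algorithm. In particular, we need neither uniqueness of fluid limits nor monotonicity of the greedy maximizer, which can fail \cite{K19}.

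\subsection{Notation}

We write $a\vee b=\max(a,b)$ and $a^+=a\vee0$, and we put $\max\emptyset=-\infty$. Vectors are compared coordinatewise. The symbols $|\cdot|$ and $\|\cdot\|$ stand for the maximum norm and the Euclidean norm, and $\Osc(x,[s,t])=\sup_{u,v\in[s,t]}|x(u)-x(v)|$. Convergence in law is denoted by $\Rightarrow$, with the Skorokhod topology for processes, and u.o.c.\ means uniformly on compact sets. A \emph{polyhedral set} is a finite, possibly empty, union of closed convex polyhedra. Cones need not be convex. The interior of $\cD$ is $\cD^\circ$.

\section{The model}

\subsection{EDF resource sharing networks}

Let $\J$ be a finite set of resources with unit capacities and let $\I$ be a finite set of routes. Route $i$ uses a nonempty set $R_i\subseteq\J$, and $G_j=\{i:j\in R_i\}$. The sets $R_i$ need not be distinct. Routes $i,k$ \emph{conflict} if $R_i\cap R_k\ne\emptyset$; in particular, each route conflicts with itself. A \emph{schedule} is a set of routes in which no two distinct members conflict. It \emph{blocks} $S\subseteq\I$ if each route in $S$ conflicts with some member of the schedule.

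A flow has a route, an arrival time $u>0$, a positive size and an initial lead time $L$. Its deadline is $u+L$. The network starts empty, and finitely many flows arrive in each bounded interval. At every moment, EDF scans the flows present in the order of their deadlines, breaking ties by the order of arrival. A flow is transmitted, at unit rate, if none of its resources has been taken earlier in the scan. Preempted transmissions are resumed without loss, and late flows stay until completion. Consequently:
\begin{equation}\label{e.edf}
\begin{array}{c}
\text{each flow present shares a resource with a flow in transmission}\\
\text{(possibly itself) whose deadline is not later than its own.}
\end{array}
\end{equation}
Moreover, on each route only a flow with the earliest deadline can be in transmission.

Let $V_i(t)$ be the total size of the flows arriving on route $i$ by time $t$, and let $T_i(t)$ be the time spent transmitting them. The backlog is $Z_i=V_i-T_i$.

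\subsection{Assumptions}

Fix nominal loads $\rho_i>0$ and nominal lead times $\ell_i\in\R$, $i\in\I$. Write $\rho(S)=\sum_{i\in S}\rho_i$. We assume that $\rho(G_j)\le1$ for all $j$ and that the set of \emph{bottlenecks} $\B=\{j:\rho(G_j)=1\}$ is nonempty.

\begin{itemize}
\item[(LT)] For each $j\in\B$ there is a route, also labelled $j$, with $R_j=\{j\}$ and $\ell_j=\max_{i\in G_j}\ell_i$.
\end{itemize}
For equal $\ell_i$, this is the local traffic condition of \cite{KKLW}. The routes $j\in\B$ are called \emph{local}, and those in $\Th=\I\setminus\B$ are called \emph{through routes}. For $K\subseteq\B$, let $G_K=\bigcup_{j\in K}G_j$.

\begin{definition}\label{d.hidden}
Let $K\subseteq\B$, let $\emptyset\ne S\subseteq\Th\setminus G_K$, and put $E(S)=\{k\in\Th:\ell_k<\min_{i\in S}\ell_i\}$. A number $\theta\ge0$ is a speed of $(K,S)$ if some random schedule $\sigma\subseteq S\cup G_K\cup E(S)$ blocks $S$ almost surely and satisfies
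\[
\PP(i\in\sigma)=\theta\rho_i,\ \ i\in S,\qquad \PP(k\in\sigma)\le\rho_k,\ \ k\notin S,
\]
with equality for $k\in G_K$. The pair $(K,S)$ is a hidden bottleneck if it has a speed $\theta\le1$.
\end{definition}
\begin{itemize}
\item[(NH)] There are no hidden bottlenecks.
\end{itemize}
Informally, through routes which are later than all the local traffic they meet must be able to catch up. This condition can be checked by finitely many linear programs, and it is a relative of local pooling \cite{DW}. Simple sufficient conditions are given in Lemma \ref{l.NH}.

We consider a sequence of networks, indexed by $r=1,2,\dots$, and put
\begin{align*}
\hat V^r(t)&=\frac{V^r(r^2t)-\rho r^2t}{r}, &
\hat D^r_i(t)&=\frac{Z^r_i(r^2t)}{r\rho_i},\quad i\in\I,\\
\hat W^r_j(t)&=\sum_{i\in G_j}\rho_i\hat D^r_i(t), &
\hat Y^r_j(t)&=\frac1r\Big(r^2t-\sum_{i\in G_j}T^r_i(r^2t)\Big),\quad j\in\B.
\end{align*}
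Thus $\hat W^r$ is the scaled workload and $\hat Y^r$ is the scaled idleness. We will see that $\hat D^r_i$ is the scaled delay on route $i$. Below, $L-r\ell_i$ always refers to a flow and its own route $i$.

\begin{itemize}
\item[(A1)] $\hat V^r\Rightarrow\xi$, a Brownian motion starting at zero. The process $X_j=\sum_{i\in G_j}\xi_i$, $j\in\B$, has drift $\beta$ and nonsingular covariance matrix $\Gamma$.
\item[(A2)] For each $h>0$, the maximum of $|L-r\ell_i|/r$ over the flows arriving by time $r^2h$ tends to zero in probability.
\item[(A3)] For each $t\ge0$ there are processes $\xi^{r,t}$, independent of the data of the flows arriving by time $r^2t$, such that $\hat V^r(t+\cdot)-\hat V^r(t)-\xi^{r,t}\to0$ u.o.c.\ in probability.
\end{itemize}

\begin{remark}\label{r.renewal}{\rm
These assumptions cover the usual heavy traffic setting. Let the flows come from finitely many independent renewal streams, each with an independent i.i.d.\ sequence of marks (route, size, lead time). Let the squares of the interarrival times, of the sizes and of $L-r\ell_i$ be uniformly integrable in $r$. Suppose that the arrival rates, the route probabilities, and the first two moments of the interarrival times and of the sizes on each route converge, as does $r(\rho^r-\rho)$, where $\rho^r$ is the vector of actual loads. Then the convergence in (A1) is the functional central limit theorem. The matrix $\Gamma$ is nonsingular if each local route has its own stream with positive limiting variance. The maximum of $O(r^2)$ variables with uniformly integrable squares is $o(r)$ in probability. This gives (A2), and also (A3), on restarting each stream at its first arrival after $r^2t$.

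A fixed lead time distribution with finite variance corresponds to $\ell=0$. Finitely many lead time classes of order $r$ on one route can be treated as separate routes.}
\end{remark}

\subsection{The lifting map and the limit process}

For $z\in\R^\B$, to be thought of as the delays on the local routes, define
\begin{gather}
\Delta_j(z)=z_j,\quad j\in\B,\qquad
\Delta_i(z)=\Big(\ell_i+\max_{j\in R_i\cap\B}(z_j-\ell_j)\Big)^+,\quad i\in\Th,\label{e.Delta}\\
\Psi_j(z)=\sum_{i\in G_j}\rho_i\Delta_i(z),\quad j\in\B.\nonumber
\end{gather}
By (LT), $\Delta(0)=0$. Lemma \ref{l.inv} shows that $\Psi$ is a piecewise affine homeomorphism of $\R^\B$. We denote its inverse by $\Phi$ and put
\[
\cW=\Psi(\R_+^\B),\qquad \cW_j=\{w\in\cW:\Phi_j(w)=0\},\quad j\in\B.
\]

\begin{definition}\label{d.rbm}
A reflection system in $\R^n$ consists of a nonempty polyhedral set $\cD$, polyhedral sets $F_j\subseteq\partial\cD$ and vectors $g_j$, $j\in\B$. A continuous triple $(w,x,y)$ solves its Skorokhod problem on an interval if $w$ stays in $\cD$, the function $w-x-\sum_jg_jy_j$ is constant, and each $y_j$ is nondecreasing with $\int\ind_{[w\notin F_j]}\,dy_j=0$.

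A reflecting Brownian motion (RBM) from $w\in\cD$ is a random solution $(W,X,Y)$ on $[0,\infty)$, starting at $(w,0,0)$, such that for each $t$, $X(t+\cdot)-X(t)$ is a Brownian motion with drift $\beta$ and covariance $\Gamma$, independent of $(W,X,Y)$ on $[0,t]$.
\end{definition}
By an RBM in $\cW$ we mean one for $\cD=\cW$, $F_j=\cW_j$, with $g_j$ the $j$-th unit vector.

\subsection{Overview of the main results}

\begin{theorem}\label{t.main}
Assume (LT), (NH) and (A1)--(A3). From each starting point, the RBM in $\cW$ exists and is unique in law. If $(W,X,Y)$ is the RBM from $0$, then
\[
(\hat W^r,\hat Y^r,\hat D^r)\Rightarrow\big(W,\,Y,\,\Delta(\Phi(W))\big).
\]
A flow arriving on route $i$ at time $r^2t$ has sojourn time $r(\hat D_i^r(t)+o(1))$, where the error tends to zero in probability, uniformly over the flows with $t$ in a bounded interval.
\end{theorem}

We say that the input is \emph{Poisson} if it is as in Remark \ref{r.renewal}, with a single Poisson stream. The routes then receive independent compound Poisson processes, so (A1)--(A3) hold. In this case $\beta_j=\sum_{i\in G_j}\gamma_i$, where $\gamma=\lim r(\rho^r-\rho)$.

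\begin{theorem}\label{t.stat}
Assume (LT) and (NH). Let the input be Poisson, with $\beta_j<0$ for all $j\in\B$. For all large $r$, the network has busy periods of finite mean, and $\hat D^r(t)$ has a limit in law $\hat D^r(\infty)$ as $t\to\infty$. The RBM in $\cW$ has a unique stationary distribution. If $W(\infty)$ has this distribution, then
\[
\hat D^r(\infty)\Rightarrow\Delta(\Phi(W(\infty))).
\]
The same limit holds for $\hat D^r(t_r)$ whenever $t_r\to\infty$.
\end{theorem}
This is an interchange of limits in the sense of \cite{GZ}.

Section \ref{s.map} constructs $\Phi$, relates it to greedy maximization and gives examples. Section \ref{s.ssc} establishes state space collapse. Both theorems are proved in Section \ref{s.conv}, using a uniqueness theorem whose proof is in the Appendix. We assume (LT) throughout.

\section{The mapping $\Phi$}\label{s.map}

\subsection{Construction}

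For $z,z'\in\R^\B$, write $p_k=z_k-\ell_k$ and $p'_k=z'_k-\ell_k$. For $j\in\B$ and $\eta\ge0$,
\begin{equation}\label{e.key}
p'_k\le(p_k\vee p_j)+\eta\ \text{ for all }k\in\B
\quad\Longrightarrow\quad
\Psi_j(z)-\Psi_j(z')\ge\rho_j(z_j-z_j')-\eta.
\end{equation}
Indeed, a through route $i\in G_j$ has $j\in R_i$, so $\Delta_i(z')\le\Delta_i(z)+\eta$.

The algorithm in the next proof is a version of those in \cite{K19} and \cite{KLSY}.

\begin{lemma}\label{l.inv}
(a) If $z\ne z'$, then $(z_j-z_j')(\Psi_j(z)-\Psi_j(z'))>0$ for some $j$.

(b) $\Psi$ is a bijection of $\R^\B$, and $\Psi$, $\Phi$ are piecewise affine and Lipschitz.

(c) For each $w\in\R^\B$ there is $z\ge0$ such that $\Psi(z)\ge w$, with $\Psi_j(z)=w_j$ whenever $z_j>0$.
\end{lemma}
\pf (a) Among the indices with $p_j\ne p_j'$, choose one maximizing $p_j\vee p_j'$. By symmetry, let $p_j>p_j'$. Then \eqref{e.key} applies with $\eta=0$.

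(b), (c) Fix $w$, and let $b=-\infty$ for (b) and $b=0$ for (c). Suppose that the coordinates of $z$ in a set $K\ne\B$, initially empty, have been chosen. Let $z(x)$ have these coordinates on $K$, and $z_k(x)=x+\ell_k$ for $k\notin K$. For $j\notin K$, the continuous function $\Psi_j(z(x))$ increases with slope at least $\rho_j$. Let $x_j$ be the least $x$ such that $\Psi_j(z(x))\ge w_j$ and $x+\ell_j\ge b$. Take $j\notin K$ with the largest value $x^*=x_j$, set $z_j=x^*+\ell_j$, and add $j$ to $K$.

This step does not change the vector $z(x^*)$, so at the next step all the numbers $x_k$ are at most $x^*$. Hence every coordinate chosen after $j$ has $p_k\le p_j$. Since $\Psi_j$ depends on $p_k$ only through $p_k\vee p_j$, its final value is $\Psi_j(z(x^*))$. This value is at least $w_j$, and it equals $w_j$ if $z_j>b$. We have proved (c) and surjectivity. Injectivity follows from (a).

Finally, $\R^\B$ is covered by finitely many full-dimensional polyhedra on which $\Psi$ is affine. These affine maps are invertible by (a). So $\Phi$ is affine on each of finitely many closed polyhedra covering $\R^\B$, and therefore it is Lipschitz. \qed

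Recall the ordering of \cite{K19}. We write $a\eqslantless b$ if $a=b$; or $\min a<\min b$; or the minima agree and the set of minimizing indices of $b$ is a proper subset of that of $a$; or these sets agree as well and the vectors of remaining coordinates are in the relation $\eqslantless$. The vector $\ell-\Delta(\Phi(w))$ gives the limiting frontiers at workload $w$, that is, the current lead times of the oldest flows.

\begin{lemma}\label{l.greedy}
For $w\in\cW$, the vector $f=\ell-\Delta(\Phi(w))$ is the greatest element, with respect to $\eqslantless$, of
\[
A(w)=\Big\{a\in\R^\I:\ a\le\ell,\ \ \sum_{i\in G_j}\rho_ia_i\le\sum_{i\in G_j}\rho_i\ell_i-w_j,\ j\in\B\Big\}.
\]
\end{lemma}
\pf We have $f\in A(w)$, with equality in the constraint of each $j$. Let $a\in A(w)$, $a\ne f$. If $a_i>f_i$, then $f_i<\ell_i$, so by \eqref{e.Delta}, $f_i=f_j=\max_{k\in G_j}f_k$ for some $j\in R_i\cap\B$. The constraint of $j$ then gives $k\in G_j$ with $a_k<f_k\le f_i$. Hence the least value $m$ of $\min(a_i,f_i)$ over $\{i:a_i\ne f_i\}$ is attained only where $a_i<f_i$. So $a$ and $f$ have the same coordinates below $m$, while $\{i:f_i=m\}\subsetneq\{i:a_i=m\}$. This means that $a\eqslantless f$. \qed

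\subsection{An oscillation inequality}

\begin{lemma}\label{l.osc}
There is a constant $C$, depending only on the network and $\rho$, with the following property. Let $\delta\ge0$ and let $w,x,y:[s,t]\to\R^\B$ be right-continuous with left limits, with $w-x-y$ constant and $y$ nondecreasing. Suppose that $z=\Phi(w)$ satisfies $z_j\ge-\delta$ and $\int_{(s,t]}\ind_{[z_j>\delta]}\,dy_j=0$ for all $j$. Then
\[
\Osc(w,[s,t])+\Osc(y,[s,t])\le C\big(\Osc(x,[s,t])+\delta\big).
\]
\end{lemma}
\pf Fix $\omega>\Osc(x,[s,t])+2\delta$. Put $p_k=z_k-\ell_k$ and number the bottlenecks so that $p_1(s)\ge p_2(s)\ge\cdots$. We show by induction on $j$ that $\Osc(z_k,[s,t])\le C_j\omega$ for $k\le j$, starting with $C_0=0$. This suffices, because $\Psi$ is $1$-Lipschitz.

Let $m=\sup\{p_k(u):k\ge j,\ u\in[s,t]\}$, and choose $k\ge j$ and $u$ with $p_k(u)\ge m-\omega$. If $z_k>\delta$ on $(s,u]$, let $v=s$. Otherwise let $v$ be a point of $\{v\in(s,u]:z_k(v)\le\delta\}$ equal, or sufficiently close, to the supremum of this set. In both cases,
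\[
y_k(u)-y_k(v)\le\omega,\qquad p_k(v)\le p_k(s)+2\delta\le p_j(s)+\omega.
\]
For $l<j$ we have $p_l(v)\le p_l(u)+C_{j-1}\omega$, and for $l\ge j$ we have $p_l(v)\le m\le p_k(u)+\omega$. So \eqref{e.key}, at the index $k$, gives
\[
2\omega\ge w_k(u)-w_k(v)\ge\rho_k\big(m-p_j(s)-2\omega\big)-(C_{j-1}+1)\omega.
\]
Thus $m\le p_j(s)+C'\omega$ for a constant $C'\ge C_{j-1}$, which bounds $z_j-z_j(s)$ from above.

It also follows that $p_l(u)\le(p_l(s)\vee p_j(s))+C'\omega$ for all $l$ and all $u\in[s,t]$. By \eqref{e.key} again,
\[
\omega\ge w_j(s)-w_j(u)\ge\rho_j(z_j(s)-z_j(u))-C'\omega.
\]
This is the required bound from below. \qed

\subsection{Examples}

\begin{lemma}\label{l.NH}
Each of the following conditions implies (NH).

(a) For each $i\in\Th$, the through routes conflicting with $i$ have total load less than one.

(b) Any two sets $R_i$, $R_k$ are disjoint or nested, and $R_k\subsetneq R_i$ implies $\ell_k\ge\ell_i$.
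\end{lemma}
\pf Let $(K,S)$ be a hidden bottleneck, with schedule $\sigma$. Then $\PP(k\in\sigma)\le\rho_k$ for all $k$. For $i\in S$, let $N_i$ be the set of routes in $S\cup G_K\cup E(S)$ conflicting with $i$. Since $\sigma$ meets $N_i$, we have $\rho(N_i)\ge1$. Also $N_i\subseteq\Th$, because $R_i\cap K=\emptyset$. This contradicts (a).

Under (b), choose $i\in S$ with $R_i$ minimal. A route $k$ with $R_k\subsetneq R_i$ belongs to none of $S$, $G_K$, $E(S)$. So $N_i\subseteq G_j\cap\Th$ for any $j\in R_i$. But $\rho(G_j\cap\Th)<1$ for every resource $j$, a contradiction. \qed

Condition (a) is the familiar one for maximal scheduling \cite{WSP}, imposed here only on the through traffic. It holds at all loads if the through routes have a resource in common, as in linear networks and in trees whose through routes lead to the root. It holds in every topology if each route uses at most $m$ resources and the through routes take less than $1/m$ of each capacity.

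In the following examples, all resources are bottlenecks and all $\ell_i$ are equal.

\begin{example}{\rm
In a linear network, a single through route $0$ uses all the resources. Then $\cW=\{w\ge0:\min_jw_j\ge\rho_0\max_jw_j\}$. The limiting delay is $\max_kW_k$ on route $0$, and it is $(W_j-\rho_0\max_kW_k)/(1-\rho_0)$ on the local route $j$.}
\end{example}

\begin{example}\label{ex.nonconvex}{\rm
Take three resources and two through routes, using $\{1,2\}$ and $\{2,3\}$, each of load $1/3$. Then (NH) holds and $\cW$ is a cone. It contains $\Psi(3,0,0)=(3,1,0)$ and $\Psi(0,3,0)=(1,3,1)$, but not their sum, which equals $\Psi(4,4,-1/2)$. Hence $\cW$ is not convex.}
\end{example}

\begin{example}\label{ex.ring}{\rm
Take three resources and through routes using $\{1,2\}$, $\{2,3\}$, $\{1,3\}$. If $\rho(\Th)<1$, then (NH) holds. If $\rho(\Th)>1$, the backlog grows linearly, because at most one through route can be served at a time. So (NH) cannot be dropped from Theorem \ref{t.main}, and the threshold in Lemma \ref{l.NH}(a) is sharp for this ring. Compare the unavoidable bottleneck idleness of \cite{GVM}.}
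\end{example}

\section{State space collapse}\label{s.ssc}

In this section we assume (NH). All the arguments are deterministic; a random schedule is just a way of writing a convex combination.

\subsection{Bounded fluid trajectories}

\begin{definition}
A Lipschitz function $d:(-\infty,0]\to\R_+^\I$ is a fluid trajectory if the latenesses $q_i=d_i-\ell_i$ and the service rates $\mu_i=\rho_i(1-d_i')$ satisfy the following at almost every $s$.

(F1) $\sum_{i\in G_j}\mu_i(s)\le1$ for $j\in\B$.

(F2) Let $\emptyset\ne S\subseteq H\subseteq\I$, with $d_i(s)>0$ for $i\in S$ and $q_k(s)<\min_{i\in S}q_i(s)$ for $k\notin H$. Then some random schedule $\sigma\subseteq H$ blocks $S$ and satisfies $\PP(k\in\sigma)=\mu_k(s)$ for $k\in H$.
\end{definition}
We write $d_\B$ for the vector of local coordinates of $d$.

\begin{lemma}\label{l.liouville}
Every bounded fluid trajectory is constant and satisfies $d=\Delta(d_\B)$.
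\end{lemma}
\pf Starting from $U=\emptyset$, we enlarge a set $U\subseteq\I$ while keeping the following properties, where $K=U\cap\B$.
\begin{itemize}
\item[(i)] For $k\in U$, the function $q_k$ is constant, and $q_k\ge q_i(s)$ for all $i\notin U$, $s\le0$.
\item[(ii)] $G_K\subseteq U$, and $q_k=(-\ell_k)\vee\max_{j\in R_k\cap K}q_j$ for $k\in U$.
\end{itemize}
For $U=\I$ they give the lemma, so let $U\ne\I$. Put $M(s)=\max_{i\notin U}q_i(s)$ and let $S(s)$ be the set of maximizers. Call $s$ \emph{critical} if
\begin{itemize}
\item[(C1)] $d_i(s)=0$ for some through route $i\in S(s)$, or
\item[(C2)] $G_j\setminus U\subseteq S(s)$ for some $j\in\B\setminus K$.
\end{itemize}
If $d_j(s)=0$ for a local route $j\in S(s)$, then (C2) holds. Indeed, by (LT), $M(s)=-\ell_j\le-\ell_k\le q_k(s)$ for $k\in G_j$.

We claim that $M'\le0$ almost everywhere, and that $M'\le-c$ at almost all noncritical times, for some $c>0$. Fix $s<0$ at which $M$ and $d$ are differentiable and (F2) holds. Write $S=S(s)$. Then $q_i'=M'$ for $i\in S$, so
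\[
\mu_i=(1-M')\rho_i,\ \ i\in S,\qquad \mu_k=\rho_k,\ \ k\in U.
\]
If $d_i(s)=0$ for some $i\in S$, then $s$ is critical and $M'=d_i'=0$. Otherwise (F2), with $H=U\cup S$, gives a random schedule $\sigma$. There are two cases.

If $S$ contains a local route $j$, then $\sigma$ contains exactly one route from $G_j$. Hence $1=\rho(G_j\cap H)-M'\rho(G_j\cap S)$, that is,
\[
M'\rho(G_j\cap S)=-\rho(G_j\setminus H).
\]
So $M'\le0$, and $M'\le-\min_i\rho_i$ unless (C2) holds.

If $S\subseteq\Th$, consider $k\in U\setminus G_K$. It is a through route, and by (i)--(ii), $-\ell_k=q_k\ge M(s)>-\ell_i$ for $i\in S$. Thus $k\in E(S)$, and $1-M'$ is a speed of $(K,S)$. The speeds of the finitely many pairs form a compact set, which lies in $(1,\infty)$ by (NH). The claim follows.

Since $M$ is bounded, there are critical times $s_n\to-\infty$. We may assume that they all satisfy (C1) with the same $i$, or (C2) with the same $j$.

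In the first case, $-\ell_i\le q_i(s)\le M(s)\le M(s_n)=-\ell_i$ for $s\ge s_n$. So $q_i\equiv M\equiv-\ell_i$, and we add $i$ to $U$. Properties (i)--(ii) persist, as $R_i\cap K=\emptyset$.

In the second case, $\sum_{k\in G_j\setminus U}\rho_kq_k$ is nondecreasing by (F1) and (i). For $s\ge s_n$, each of its terms satisfies $q_k(s)\le M(s)\le M(s_n)=q_k(s_n)$, so equality holds throughout. Thus $M$ is constant and $q_k\equiv M$ on $G_j\setminus U$. We add these routes to $U$, which adds only $j$ to $K$. Property (i) is clear. Property (ii) holds for the new routes because $q_k=q_j\ge-\ell_k$ there, and it persists for the old ones because $q_k\ge q_j$ there. \qed

\subsection{Scaling limits}

We will need collapse on more than one scale. Consider deterministic EDF networks indexed by $n$, times $t_n\ge0$, and scales $a_n,b_n>0$ with $a_n/b_n\to0$. For $t<0$, put $V^n(t)=T^n(t)=\rho t$, so that $Z^n(t)=0$. For $s\le0$, let
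\begin{gather*}
d_i^n(s)=\frac{Z_i^n(t_n+b_ns)}{a_n\rho_i},\qquad
v^n(s)=\frac{V^n(t_n+b_ns)-V^n(t_n)-\rho b_ns}{a_n},\\
w^n_j=\sum_{i\in G_j}\rho_id_i^n,\qquad x^n_j=\sum_{i\in G_j}v_i^n,\qquad y^n_j=w^n_j-w^n_j(0)-x^n_j,\qquad j\in\B.
\end{gather*}
Up to an additive constant, $y^n_j$ is the scaled idleness of $j$. By \eqref{e.edf}, this resource is busy whenever its local route is nonempty. So $y_j^n$ increases only when $d_j^n=0$.

\begin{lemma}\label{l.collapse}
Suppose that

(a) $v^n$ converges u.o.c.\ to a continuous function,

(b) $\limsup_n\sup_{[-h,0]}|d^n|<\infty$ for each $h>0$,

(c) for some $\epsilon_n\to0$, each flow with arrival time $u\le t_n$ satisfies
\[
|L-a_n\ell_i|\le\epsilon_na_n\big(1+(t_n-u)/b_n\big).
\]
Then $d^n-\Delta(\Phi(w^n))\to0$ u.o.c. Moreover, every subsequence of $(w^n,x^n,y^n)$ has a further subsequence converging u.o.c.\ to a solution of the Skorokhod problem in $\cW$.
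\end{lemma}
\pf \emph{Step 1: deadlines.} Fix $h$. The estimates in this step are uniform in $t\in[t_n-hb_n,t_n]$. By (a), the increment of $V_i^n$ over an interval within distance $O(a_n)$ of $t$, and not beyond $t_n$, is $\rho_i$ times its length plus $o(a_n)$.

Consider a flow present on route $i$ at time $t$, with arrival time $u$. Let $\eta$ be the bound in (c) for this flow. The flows arriving on route $i$ in $(u+2\eta,t]$ have later deadlines, so they have received no service. Their total size is therefore at most $Z_i^n(t)=O(a_n)$, which gives $t-u\le2\eta+O(a_n)$. Also $\eta\le\epsilon_na_n(1+h)+\epsilon_n(a_n/b_n)(t-u)$. Hence
\begin{equation}\label{e.age}
t-u=O(a_n),\qquad \eta=o(a_n).
\end{equation}
Now let $u$ be the arrival time of the oldest flow present on route $i$. Then
\[
V_i^n(t)-V_i^n(\min(u+2\eta,t))\le Z_i^n(t)\le V_i^n(t)-V_i^n(u-),
\]
so $t-u=Z_i^n(t)/\rho_i+o(a_n)$. Thus the earliest deadline on a nonempty route $i$ at time $t$ is
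\begin{equation}\label{e.head}
t-Z_i^n(t)/\rho_i+a_n\ell_i+o(a_n).
\end{equation}

\emph{Step 2: collapse.} Let $s_n\le0$ be a bounded sequence and put $t_n'=t_n+b_ns_n$. For $s\le0$, the functions $(T^n(t_n'+a_ns)-T^n(t_n'))/a_n$ are $1$-Lipschitz. Along a subsequence, they converge u.o.c.\ to some $\bar T$, and $d^n(s_n)$ converges. By (a), the functions $d^n(s_n+sa_n/b_n)$ then converge u.o.c.\ to a Lipschitz function $d$ with $\rho_i(1-d_i')=\bar T_i'$ almost everywhere. The function $d$ is bounded, by (b) and $a_n/b_n\to0$, and it satisfies (F1).

Let $s<0$ be a point of differentiability of $\bar T$, and let $S$, $H$ be as in (F2). There is $\epsilon>0$ such that, for large $n$ and $|t-t_n'-a_ns|\le\epsilon a_n$, the routes in $S$ are nonempty at time $t$. By \eqref{e.head}, we may also arrange that the earliest deadline on each of them precedes all deadlines on routes outside $H$. By \eqref{e.edf}, the routes of $H$ served at such a time $t$ form a schedule blocking $S$. So the difference quotients of $(\bar T_k)_{k\in H}$ near $s$ lie in the convex hull of the indicator vectors of such schedules. This hull is closed, and (F2) follows.

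Lemma \ref{l.liouville} gives $d(0)=\Delta(d_\B(0))$. The argument applies along any subsequence and to any bounded $s_n$, so $d^n-\Delta(d^n_\B)\to0$ u.o.c. Then $w^n-\Psi(d_\B^n)\to0$, and by Lemma \ref{l.inv}(b), $\Phi(w^n)-d^n_\B\to0$ u.o.c. This proves the first assertion.

\emph{Step 3: compactness.} On each $[-h,0]$, and on all its subintervals, Lemma \ref{l.osc} applies with $\delta_n=\sup_{[-h,0]}|\Phi(w^n)-d^n_\B|\to0$. So $(w^n,x^n,y^n)$ is bounded and asymptotically equicontinuous there, and it has continuous subsequential limits $(w,x,y)$. They satisfy $\Phi(w)\ge0$. If $\Phi_j(w(s))>0$, then for large $n$, $d_j^n>0$ in a fixed neighbourhood of $s$. Hence $y_j$ is constant near $s$. \qed

\section{Convergence}\label{s.conv}

\subsection{The limit process}

A reflection system is called \emph{admissible} if it has the following properties.
\begin{itemize}
\item[(S1)] $\cD^\circ$ is dense in $\cD$, and each point of $\cD$ has arbitrarily small neighbourhoods whose intersections with $\cD^\circ$ are connected.
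\item[(S2)] There is $C$ such that $\Osc(y,[s,t])\le C\,\Osc(x,[s,t])$ for every solution of the Skorokhod problem on any $[s,t]$.
\item[(S3)] If $K\subseteq\B$, $w,w'\in\bigcap_{j\in K}F_j$ and $w-w'=\sum_{j\in K}c_jg_j$, then all $c_j=0$.
\item[(S4)] An RBM exists from every point of $\cD$.
\end{itemize}

\begin{theorem}\label{t.uniq}
For an admissible system and nonsingular $\Gamma$, the law of an RBM $(W,X,Y)$ is determined by its starting point.
\end{theorem}
The proof is in the Appendix. We record four basic facts about RBMs of an admissible system with nonsingular $\Gamma$. They do not use uniqueness.

(R1) By (S2), the laws of RBMs starting in a compact set are tight. The conditions of Definition \ref{d.rbm} pass to weak limits, so these laws form a compact set. In particular, an RBM law can be selected as a Borel function of the starting point \cite[Section 12.1]{SV}.

(R2) Given the past at a finite stopping time, the future of $W$, with the increments of $X$ and $Y$, is almost surely an RBM. Conversely, a process which satisfies the definition up to a stopping time, and is then continued by an RBM, is an RBM. Both facts follow from the strong Markov property of $X$, as in \cite[Section 6.1]{SV}.

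(R3) The time spent by $W$ in $\partial\cD$ is almost surely zero. Indeed, $\partial\cD$ lies in finitely many hyperplanes. For $a\ne0$, the semimartingale $a\cdot W$ has quadratic variation $(a\cdot\Gamma a)t$, so by the occupation times formula it spends zero time at each level.

(R4) In $\cD^\circ$, the process $W$ has the same increments as $X$. By (R3) and the support theorem for Brownian motion, if $\cD^\circ$ is connected, then $\PP(W(1)\in O)>0$ for each nonempty open $O\subseteq\cD^\circ$. This probability is lower semicontinuous in the law. By (R1), it is bounded away from zero over all RBMs starting in a compact set.

\begin{lemma}\label{l.adm}
The reflection system in $\cW$ is admissible.
\end{lemma}
\pf By Lemma \ref{l.inv}(b), $\cW$ and $\cW_j\subseteq\partial\cW$ are polyhedral sets, and (S1) is inherited from the orthant. Lemma \ref{l.osc} gives (S2). In (S3), $\Phi(w)$ and $\Phi(w')$ agree on $K$, while $w$ and $w'$ agree off $K$. So $w=w'$ by Lemma \ref{l.inv}(a), and all $c_j=0$.

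For (S4), take a Brownian motion $X$ and a point $W^n(0)\in\cW$. Keep $W^n$ constant between multiples of $1/n$. Put $W^n((k+1)/n)=\Psi(z)$, where $z$ is produced by Lemma \ref{l.inv}(c) for $w=W^n(k/n)+X((k+1)/n)-X(k/n)$, and let $Y^n$ jump by $\Psi(z)-w$. By Lemma \ref{l.osc} with $\delta=0$, these processes are tight with continuous limits. Each limit is an RBM. \qed

\subsection{Proof of Theorem \ref{t.main}}

Existence and uniqueness follow from Lemma \ref{l.adm} and Theorem \ref{t.uniq}. Fix $h>0$. By the Skorokhod representation theorem, we may assume that the convergence in (A1), and that in (A2) for this $h$, hold almost surely. The remaining input data are adjoined by sampling from their conditional laws.

Fix a sample path and a number $N$. Let $\tau_r$ be the minimum of $h$ and $\inf\{t:|\hat D^r(t)|>N\}$. The jumps of $\hat D^r$ on $[0,h]$ tend to zero, so $|\hat D^r|\le N+1$ on $[0,\tau_r]$ for large $r$. Along any subsequence on which $\tau_r\to\tau$, Lemma \ref{l.collapse} applies with $a_r=r$, $b_r=r^2$, $t_r=r^2\tau_r$. The limit $w$ vanishes on $(-\infty,-\tau]$. By Lemma \ref{l.osc} and $\Delta(\Phi(0))=0$,
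\[
\limsup_r|\hat D^r(\tau_r)|\le C\,\Osc(X,[0,h]),
\]
where $C$ does not depend on $N$. Choose $N$ larger than the right-hand side. Then $\tau_r=h$ for large $r$, since otherwise $|\hat D^r(\tau_r)|\ge N$.

The conclusions of Lemma \ref{l.collapse} therefore hold almost surely on $[0,h]$. For the original processes, it follows that $\hat D^r-\Delta(\Phi(\hat W^r))\to0$ u.o.c.\ in probability. Also, with $\hat X^r=\hat W^r-\hat Y^r$, the sequence $(\hat W^r,\hat X^r,\hat Y^r)$ is tight, and each limit $(W,X,Y)$ solves the Skorokhod problem from zero. The restriction of the $r$-th triple to $[0,t]$ is a function of the flows arriving by $r^2t$. By (A3), $X(t+\cdot)-X(t)$ is thus independent of $(W,X,Y)$ on $[0,t]$. So each limit is the RBM from zero, and convergence follows.

Finally, on the sample path fixed above, consider a flow arriving on route $i$ at a time $u\le r^2(h-1)$. By \eqref{e.age}, it leaves at a time $t=u+O(r)$. Just before leaving, it has the earliest deadline on its route. So \eqref{e.head} and asymptotic equicontinuity give
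\[
t-u=Z_i^r(t-)/\rho_i+o(r)=r\hat D^r_i(u/r^2)+o(r),
\]
uniformly over such flows. \qed

\subsection{Proof of Theorem \ref{t.stat}}

\emph{Step 1: a bound uniform in time.} Let $2\kappa=\min_j|\beta_j|$ and $\check V^r(s)=(V^r(r^2s)-\rho^rr^2s)/r$. Put
\[
A^r(t)=\sup_{0\le s\le t}\big(|\hat D^r(s)|-\kappa(t-s)\big),\qquad
N^r(t)=\sup_{0\le s\le t}\frac{|\check V^r(t)-\check V^r(s)|}{(1+t-s)^{3/4}}.
\]
Let $\epsilon^r(t)$ be the largest value of $|L-r\ell_i|/(r(1+t-s)^{1/2})$ over the flows with arrival times $r^2s\le r^2t$, or zero if there are none.

Kolmogorov's inequality for the time-reversed increments of $\check V^r$, applied on dyadic blocks, gives $\PP(N^r(t)>N)\le CN^{-2}\sum_{k\ge0}2^{-k/2}$ for all $r,t$. If $\lambda^r$ is the arrival rate, then for $\epsilon>0$,
\[
\sup_t\PP(\epsilon^r(t)>\epsilon)\le\lambda^r\int_0^\infty\PP\big(|L-r\ell_i|^2>\epsilon^2(r^2+u)\big)\,du\to0
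\]
by uniform integrability. We will deduce that
\begin{equation}\label{e.tight}
\lim_{A\to\infty}\limsup_{r\to\infty}\sup_{t\ge0}\PP(A^r(t)>A)=0.
\end{equation}
It is enough to exclude the existence of $r_n\to\infty$, times $u_n$ and sample paths for which $N^{r_n}(u_n)+\epsilon^{r_n}(u_n)$ is bounded while $A^{r_n}(u_n)\to\infty$.

Suppose that they exist. Choose $s_n\le u_n$ attaining the supremum in $A^{r_n}(u_n)$ to within $1$, and let $m_n=|\hat D^{r_n}(s_n)|$. Then $m_n\to\infty$ and, for large $n$,
\begin{equation}\label{e.blow}
\kappa(u_n-s_n)\le m_n,\qquad |\hat D^{r_n}(s)|\le m_n+1+\kappa(s_n-s),\quad 0\le s\le s_n.
\end{equation}
We may assume that $-s_n/m_n\to s_*\in[-\infty,0]$. Conditions (LT) and (NH) remain true when $\ell$ is replaced by $0$, because $E(S)$ then becomes empty. Apply Lemma \ref{l.collapse} with $\ell=0$ and
\[
a_n=r_nm_n,\qquad b_n=r_n^2m_n,\qquad t_n=r_n^2s_n.
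\]
By \eqref{e.blow}, the centered part of $v^n$ is $O(m_n^{-1/4})$ on compact sets, so $v^n(s)\to\gamma\,(s\vee s_*)$ u.o.c. Likewise, (c) holds with $\epsilon_n=O(m_n^{-1/4})$, and (b) follows from \eqref{e.blow}.

For $\ell=0$ and $z\ge0$, we have $|\Delta(z)|=|\Psi(z)|=|z|$, and $\Psi_j(z)=|z|$ only if $z_j=|z|$. So a limit $w$ satisfies $|w(0)|=1$ and $|w(s)|\le1+\kappa|s|$. It is continuous and vanishes for $s<s_*$, whence $s_*<0$. Choose $j$ with $w_j(0)=1$. Then $\Phi_j(w(0))>0$, so $y_j$ is constant near $0$. For small $s<0$ we get $w_j(s)=1+\beta_js\ge1+2\kappa|s|$. This contradiction proves \eqref{e.tight}.

\emph{Step 2: stability.} Fix a large $r$. By \eqref{e.tight}, there is $c$ such that at every time the total backlog is at most $c$ with probability at least $1/2$. A nonempty network works at total rate at least one. So at each time $t\ge c$, the network is empty with probability at least $e^{-\lambda^rc}/2$. The process regenerates when the network empties, and its cycles must have finite mean, since otherwise the expected fraction of time spent empty would tend to zero. Each cycle begins with an exponential idle period, so the cycle length has a density. The limit $\hat D^r(\infty)$ exists by the limit theorem for regenerative processes \cite[Chapter VI]{As}.

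\emph{Step 3: identification of the limit.} Let $t_r\to\infty$. Along a subsequence, the increments $\hat V^r(t_r+\cdot)-\hat V^r(t_r)$ on $(-\infty,0]$ converge in law jointly with $A^r(t_r)$ and $\epsilon^r(t_r)$. The Skorokhod representation theorem and Lemma \ref{l.collapse}, with $a_r=r$, $b_r=r^2$ and time origin $r^2t_r$, give a further subsequence along which
\[
\hat W^r(t_r+\cdot)\Rightarrow W\ \text{ on }(-\infty,0],\qquad \hat D^r(t_r)\Rightarrow\Delta(\Phi(W(0))).
\]
Here $W$ is part of a solution of the Skorokhod problem. The input has independent increments, so $W$ evolves as an RBM from each time $s\le0$. Let $\mathcal P_t$ be the transition function of the RBM, which is well defined by Theorem \ref{t.uniq} and (R1)--(R2). The laws $\nu_s$ of $W(s)$ form a tight family by \eqref{e.tight}, and $\nu_s\mathcal P_t=\nu_{s+t}$ for $t\ge0$, $s+t\le0$.

We claim that only one family $(\nu_s)_{s\le0}$ has these two properties. First, for every compact $\mathcal K\subseteq\cW$, there are $c>0$ and a probability measure $\chi$ such that
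\begin{equation}\label{e.doeblin}
\mathcal P_2(w,\cdot)\ge c\chi,\qquad w\in\mathcal K.
\end{equation}
Indeed, $\cW^\circ$ is connected, so by (R4) the process is in a small interior ball at time $1$ with probability bounded below. From there, use the positive transition density of Brownian motion killed on leaving a larger interior ball.

Let $(\nu_s')$ be a second such family. Let $m(s)$ be the common mass of the positive and negative parts of $\nu_s-\nu_s'$. It is nonincreasing in $s$; denote its limit at $-\infty$ by $m$. If $m>0$, choose a compact $\mathcal K$ whose complement has measure at most $m/4$ under all $\nu_s$, $\nu'_s$. For all sufficiently negative $s$, both parts give mass at least $m/2$ to $\mathcal K$. Then \eqref{e.doeblin} yields $m(s+2)\le m(s)-cm/2$, which contradicts $m(s)\to m$. So $m=0$, and the claim follows.

The family $(\nu_{s-t})_{s\le0}$ has the same two properties for each $t\ge0$. Hence $\nu_s$ does not depend on $s$, and it is the unique stationary distribution. This identifies the limit of $\hat D^r(t_r)$. Taking $t_r\to\infty$ fast enough gives the assertion about $\hat D^r(\infty)$. \qed

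\section{Further research directions}

Example \ref{ex.ring} shows that some condition like (NH) is needed, but we do not claim that (NH) is necessary for a given input. When it fails and the network remains stable, the rate at which a through route catches up may depend on the fine structure of the arrivals. It would be interesting to find the lifting map in that regime.

Continuously distributed lead times of order $r$, as in \cite{DLS}, should lead to curved domains, which Theorem \ref{t.uniq} does not cover. Networks without (LT) also remain open. Finally, we do not know whether the RBM in $\cW$ is always pathwise unique, or when its stationary distribution can be computed explicitly.

\section{Appendix: Inductive proof of Theorem \ref{t.uniq}}

By Girsanov's theorem and a linear change of coordinates, we may assume that $X$ is a standard Brownian motion. Call an admissible system \emph{well posed} if the conclusion of the theorem holds for it.

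\subsection{Tangent systems and localization}

Near a point $w\in\cD$, each polyhedral set $F$ coincides with $w+T_wF$, where $T_wF$ is a polyhedral cone, possibly empty. The sets $T_w\cD$, $T_wF_j$ and the vectors $g_j$ form the \emph{tangent system} at $w$.

The tangent system is admissible. Properties (S1)--(S3) follow by shrinking any bounded part of it into the neighbourhood of $w$ where the two systems agree. For (S4), take $u\in T_w\cD$ and an RBM from $w+\epsilon u$. The processes $\epsilon^{-1}(W-w,X,Y)(\epsilon^2\,\cdot)$ are tight by (S2), and each limit as $\epsilon\downarrow0$ is an RBM of the tangent system from $u$.

\begin{lemma}\label{l.local}
Let $O$ be relatively open in $\cD$, and let the tangent system at each point of $O$ be well posed. Then the law of an RBM stopped on leaving $O$ is determined by its starting point.
\end{lemma}
\pf Let $\mathcal K\subseteq O$ be compact. Cover it by finitely many open balls centered in $\mathcal K$, such that on a neighbourhood of each doubled closed ball, the system agrees with the translated tangent system at its center.

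Given a starting point in one of the balls, take the first such ball and stop the RBM at the boundary of its double. Continue it by an RBM of the translated tangent system. By (R2), the result is an RBM of that system, so the law of the stopped piece is determined. Repeat this, using (R2), until a piece ends outside all the balls. Each completed piece has a displacement bounded below, so the stopping times do not accumulate. Thus the law is determined up to the exit from $\mathcal K$. Now exhaust $O$ by compact sets. \qed

\subsection{Inductive assumption and cylinders}

We use induction on the dimension $n$. For $n=0$, all $F_j$ are empty and there is nothing to prove. Assume that all admissible systems in dimension $n-1$ are well posed.

\begin{lemma}\label{l.cyl}
An admissible system in $\R^n$ is well posed if $\cD$ and all $F_j$ are invariant under translations along some line.
\end{lemma}
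\pf Let $e$ be a unit vector along this line. Denote the orthogonal projection on $e^\perp$ by a bar. The projected system inherits (S1) and (S4). A solution $(\bar w,\bar x,y)$ of its Skorokhod problem lifts to the solution $(\bar w+\sum_j(g_j-\bar g_j)y_j,\bar x,y)$ of the original one, which gives (S2). If $\bar w,\bar w'\in\bigcap_K\bar F_j$ and $\bar w-\bar w'=\sum_Kc_j\bar g_j$, then both $\bar w'$ and $\bar w'+\sum_Kc_jg_j$ lie in $\bigcap_KF_j$, which gives (S3). So the projected system is well posed.

Let $(W,X,Y)$ be an RBM and put $X^e=e\cdot X$. For each $t$, the process $\bar X(t+\cdot)-\bar X(t)$ is independent of the pair formed by $(W,X,Y)$ on $[0,t]$ and the whole path $X^e$. This property need only be tested for rational $t$ and countably many functions. Hence the conditional law of $(\bar W,\bar X,Y)$ given $X^e$ is almost surely that of the unique RBM of the projected system. This determines the law of $(X,Y)$, and hence that of $(W,X,Y)$. \qed

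\subsection{Inductive step}

By Lemma \ref{l.local} with $O=\cD$, it suffices to treat systems in which $\cD$ and all $F_j$ are cones. If $\cD=\R^n$, then $Y=0$. So assume that $\cD\ne\R^n$, whence $0\in\partial\cD$. By (S1) at the origin, $\cD^\circ$ and its intersections with open balls centered at $0$ are connected. By (R4) and (R2), every RBM almost surely leaves each ball. Let $\tau_a=\inf\{t:\|W(t)\|=a\}$ for $a\ge0$.

The tangent system at $w\ne0$ is invariant under translations along $w$. By Lemmas \ref{l.cyl} and \ref{l.local}, the law of an RBM up to $\tau_0$ is determined by its starting point. In view of (R2), it remains to determine the law from the origin.

\emph{Step 1: the exit operator.} Let $\Sigma=\{w\in\cD:\|w\|=1\}$. For $f\in C(\Sigma)$ and $w\in\cD$ with $0<\|w\|<2$, put
\[
u_f(w)=\EE_w\big[f(W(\tau_2)/2);\ \tau_2<\tau_0\big],\qquad Qf=u_f|_\Sigma.
\]
By (R1)--(R2), $u_f$ is bounded and Borel, and it has the mean value property in the connected open set $O=\cD^\circ\cap\{\|w\|<2\}$. So it is harmonic there. Moreover,
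\begin{equation}\label{e.mean}
u_f(w)=\EE_w\,u_f\big(W(\min(t,\tau_{1/2},\tau_{3/2}))\big),\qquad w\in\Sigma,\ t\ge0.
\end{equation}

We show that $Q$ is a compact operator on $C(\Sigma)$. Let $w_m\to w$ in $\Sigma$ and $|f_m|\le1$. By (R1), along a subsequence we can realize RBMs $W^m$ from $w_m$ so that they converge u.o.c., almost surely, to an RBM $W$ from $w$. Fix $\epsilon>0$. By (R3), there is $t>0$ such that, with probability at least $1-\epsilon$,
\begin{equation}\label{e.good}
W(t)\in\cD^\circ,\qquad 1/2<\|W\|<3/2\ \text{ on }[0,t].
\end{equation}
On this event, \eqref{e.good} also holds for $W^m$ when $m$ is large. The interior gradient estimate for harmonic functions then gives $u_{f_m}(W^m(t))-u_{f_m}(W(t))\to0$. By \eqref{e.mean}, $\limsup|u_{f_m}(w_m)-u_{f_m}(w)|\le2\epsilon$ along the subsequence. Hence $\{Qf:|f|\le1\}$ is equicontinuous, and $Q$ is compact.

Next, let $f\ge0$, $f\not\equiv0$. By (S1), $f(e)>0$ for some $e\in\Sigma\cap\cD^\circ$. Brownian motion started in $O$ close to $2e$ leaves $O$ close to $2e$ with positive probability. So $u_f$ is positive somewhere in $O$, and hence everywhere in $O$. By \eqref{e.mean} and \eqref{e.good}, $Qf>0$ on $\Sigma$.

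We now use the Krein--Rutman theorem \cite[Theorem 19.3]{De}. For a compact operator on $C(\Sigma)$ with this strict positivity property, the spectral radius $\lambda$ is positive, it is an algebraically simple eigenvalue with a strictly positive eigenfunction $\varphi$, and all other eigenvalues have smaller modulus. Hence, for a suitable normalization of $\varphi$, there is a probability measure $\pi$ on $\Sigma$ such that $\lambda^{-m}Q^mf\to\pi(f)\varphi$ uniformly. In particular,
\begin{equation}\label{e.ratio}
\delta_m(f):=\sup_\Sigma\Big|\frac{Q^mf}{Q^m1}-\pi(f)\Big|\to0,\qquad f\in C(\Sigma).
\end{equation}

\emph{Step 2: the exit law from the origin.} Take any RBM from $0$ and let $0<\epsilon<1$. Put $\eta_0=0$ and
\[
\zeta_k=\inf\{t\ge\eta_{k-1}:\|W(t)\|=\epsilon\},\qquad \eta_k=\inf\{t\ge\zeta_k:W(t)=0\},\qquad k\ge1.
\]
By continuity, $\tau_1$ lies in exactly one interval $[\zeta_k,\eta_k)$. For $\epsilon=2^{-m}$, (R2) and Brownian scaling give
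\[
\EE f(W(\tau_1))=\sum_{k\ge1}\EE\big[Q^mf(W(\zeta_k)/\epsilon);\ \zeta_k<\tau_1\big].
\]
For $f=1$, this sum equals one. Therefore $|\EE f(W(\tau_1))-\pi(f)|\le\delta_m(f)$. By \eqref{e.ratio}, $W(\tau_1)$ has law $\pi$. By scaling, $W(\tau_\epsilon)/\epsilon$ has law $\pi$ for every $\epsilon>0$ and every RBM from $0$.

\emph{Step 3: the law of the path.} Delete the time intervals $[\eta_{k-1},\zeta_k)$. Concatenate the remaining pieces of $W$, and the corresponding increments of $X$, to obtain $(W^\epsilon,X^\epsilon)$. By (R2) and Step 2, given the preceding pieces, each piece is an RBM started from $\pi$ dilated by $\epsilon$ and stopped at the origin. An infinite piece ends the sequence. So $(W^\epsilon,X^\epsilon)$ is defined for all times, and its law is the same for all RBMs from $0$.

The time deleted up to $t$ is at most $\int_0^t\ind_{[\|W(s)\|\le\epsilon]}\,ds$. By (R3), this tends to zero as $\epsilon\downarrow0$, almost surely and in mean. The deleted increments of $X$ add up to the stochastic integral of the indicator of the deleted set. By Doob's inequality, this integral tends to zero u.o.c.\ in probability. Hence $(W^\epsilon,X^\epsilon)\to(W,X)$ u.o.c.\ in probability, and the law of $(W,X)$ is determined.

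Finally, $Y_j=0$ if $F_j$ is empty. The nonempty cones $F_j$ all contain $0$, so their vectors $g_j$ are linearly independent by (S3). Thus $W-X$ determines $Y$. This completes the induction. \qed

\end{document}
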